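\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\allowdisplaybreaks

\begin{document}

\title{The least information loss in a mixture of Markov jump processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frydman and Surya (2022) bound the asymptotic covariance matrix of the maximum likelihood estimator in a mixture of $M$ Markov jump processes from below by the matrix that would apply if the regimes were observed. We determine by how much this bound can be improved. The state space is fixed and has $w\ge2$ non-absorbing states, each a possible initial state, and all intensities out of these states range over a fixed interval $[a,b]$ with $0<a<b$. Let $\Lambda^*$ be the ratio of the two variances, maximized over linear functions of the parameter and then minimized over all mixtures with $M$ regimes. For a fixed finite observation time $T\ge1$ we prove that $\log\Lambda^*\sim c_*M^{1/d}\log M$ as $M\to\infty$. Here $d=w(w-1)$ without absorbing states and $d=w(w-1)+1$ with them. The constant $c_*$ is given by a count of integer circulations and does not depend on $T$, $a$ or $b$. For independent, uniformly drawn regimes we obtain the limiting distribution of the whole spectrum of variance ratios on the logarithmic scale. We also find the joint dependence on $M$ and $T$, up to constants in the exponent. Without absorbing states, $\Lambda^*$ stays bounded if and only if $M=O(T^{d/2})$. With absorbing states, $\log\Lambda^*$ is of order $M^{1/d}$ even when every path is followed to absorption.

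\medskip
\textbf{keywords}: mixture of Markov jump processes, Fisher information matrix, missing information, lower bound, polynomial interpolation
\end{abstract}

\section{Introduction}

This paper determines how much information about a mixture of Markov jump processes must be lost because the regimes are not observed. The model is the general mixture (g-mixture) of Frydman and Surya (2022), in which each of $M$ regimes has its own intensity matrix and the regime probabilities vary with the initial state. Their Theorem 2 compares the asymptotic covariance matrix $J^{-1}$ of the maximum likelihood estimator (MLE) with the explicit matrix $\Sigma$ that would apply if the regimes were known:
\begin{equation}\label{FS}
J^{-1}(\theta)\ge\Sigma(\theta).
\end{equation}
For one regime there is equality, and $\Sigma$ is the matrix of Albert (1962). In their simulation with two regimes the standard errors exceed the bound by factors between about $1.2$ and $2.3$. The bound is clearly poor when two regimes nearly coincide. We ask how poor it must be when the regimes are placed as favourably as possible.

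To state the problem, let the state space be $S=E\cup\Delta$, where $E=\{1,\dots,w\}$, $w\ge2$, and $\Delta$ consists of $r\ge0$ absorbing states. We identify an intensity matrix $Q$ with the vector of its $p=w(w+r-1)$ entries $q_{jk}$, $j\in E$, $k\in S\setminus\{j\}$, and require $Q\in\cQ=[a,b]^p$, where $0<a<b$. A path starts in $i\in E$ with a fixed probability $\pi_i>0$ and then follows $Q_m$ with probability $\phi_{i,m}>0$, where $\sum_{m=1}^M\phi_{i,m}=1$. It is observed continuously on $[0,T]$, $T\ge1$. If $r\ge1$ we also allow $T=\infty$, which means observation until absorption. Let $\Theta_M$, $M\ge2$, be the set of all such $\theta=(\phi,Q_1,\dots,Q_M)$, and define
\[
\Lambda(\theta)=\max_{u\ne0}\frac{u^\top J^{-1}(\theta)u}{u^\top\Sigma(\theta)u},
\qquad
\Lambda^*(M,T)=\inf_{\theta\in\Theta_M}\Lambda(\theta),
\]
with $\Lambda(\theta)=\infty$ if $J(\theta)$ is singular. For some linear function of $\theta$, one path of known regime is thus worth $\Lambda(\theta)$ paths of unknown regime. Inequality (\ref{FS}) gives $\Lambda^*\ge1$.

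Our main result, Theorem \ref{thm1}, is that
\begin{equation}\label{main}
\log\Lambda^*(M,T)\sim2s\log(s/T)\qquad\text{as }s/T\to\infty .
\end{equation}
Here $s$ is an explicit multiple of $M^{1/d}$, given in (\ref{sdef}), with $d=w(w-1)$ if $r=0$ and $d=w(w-1)+1$ if $r\ge1$. For instance, with two states, no absorption and fixed $T$,
\[
\Lambda^*(M,T)=M^{(1+o(1))\sqrt{2M}}.
\]
The lower bound in (\ref{main}) holds for every mixture in $\Theta_M$, and we construct mixtures that attain it. Theorem \ref{thm1} also describes the spectrum of $\Sigma J$ for uniformly drawn regimes. Theorems \ref{thm2} and \ref{thm3} cover all $M\ge2$ and $T\ge1$, up to constants in the exponent. Without absorbing states, $\Lambda^*\to1$ exactly when $M=o(T^{d/2})$, and $\Lambda^*$ is bounded exactly when $M=O(T^{d/2})$. With absorbing states, no length of follow-up brings $\log\Lambda^*$ below the order $M^{1/d}$.

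The constant comes from the Markov structure. A path density can be expanded in products of powers of intensities and powers of exit rates. The powers of the intensities are transition counts, so they nearly balance at every state. On the logarithmic scale, each of them costs half as much to estimate as a power of an exit rate. The number $s$ is the weighted degree at which there are as many such products as parameters.

Inequality (\ref{FS}) is an instance of the missing information principle; see Dempster, \textit{et al}.\ (1977), Louis (1982) and, for a finite-sample version, Surya (2021). Hill (1963) expressed the information on a mixing proportion through the overlap of two components. For a fixed number of exponential-family components, Ma and Xu (2005) bounded the local rate of the EM algorithm in terms of the overlap, and Raim, \textit{et al}.\ (2017) showed that the observed information approaches the complete information as more observations share a label. Heinrich and Kahn (2018) found minimax rates when a fixed number of components may merge.

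The closest work with a growing number of components concerns Gaussian mixtures. Moitra and Valiant (2010) and Regev and Vijayaraghavan (2017) constructed mixtures that have distant parameters and very close densities. Anderson, \textit{et al}.\ (2014) showed by approximation theory that, in fixed dimension, a random set of centres supports such a pair. Schaback (1995) studied the related conditioning of kernel interpolation matrices. Our lower bounds use the same principle, that many smooth densities are nearly linearly dependent. We know of no earlier determination of the least information loss as the number of components grows. The main work here is the matching construction, which has to control the regime probabilities and the intensities together.

Section 2 introduces the two information matrices and the number $s$. Section 3 proves the lower bounds, and Section 4 constructs mixtures that attain them. Section 5 states and proves the three theorems. Section 6 evaluates them for the state spaces used by Frydman and Surya (2022), and Section 7 contains concluding remarks.

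\section{The observed and complete information}

Throughout, $c$ and $C$ are positive constants that depend only on $w,r,a,b,\pi$ and may change from line to line. We write $\asymp$ for equality up to such factors and $\|\cdot\|$ for the Euclidean norm. For a multi-index $l$, $|l|$ is the sum of its entries.

\subsection{The two information matrices}

For a path $x$, let $N_{jk}$ be its number of $j\to k$ transitions and $T_j$ its time in $j\in E$. Let $q_j=\sum_{k\ne j}q_{jk}$. The law $\PP_{i,Q}$ of the Markov process started at $i$ has density
\[
f_Q(x)=\prod_{j,k}q_{jk}^{N_{jk}}\exp\Big(-\sum_{j\in E}q_jT_j\Big)
\]
with respect to $\mu_i$, which is counting measure on sequences of states starting at $i$ times Lebesgue measure on the jump times. We write $f_m=f_{Q_m}$.

A \emph{direction} is a pair $u=(\alpha,\beta)$, where $\alpha_{i,m}\in\RR$ perturbs $\phi_{i,m}$ and $\beta_m\in\RR^p$ perturbs $Q_m$, subject to $\sum_m\alpha_{i,m}=0$ for every $i$. Directions form a space of dimension $vM-w$, where $v=w+p=w(w+r)$. For a smooth function $h$ of $Q$, the derivative of $\sum_m\phi_{i,m}h(Q_m)$ in direction $u$ is
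\[
\ell_i(h)=\sum_{m=1}^M\big[\alpha_{i,m}h(Q_m)+\phi_{i,m}\,\beta_m\cdot\nabla h(Q_m)\big].
\]
Given $X_0=i$ and the regime $R=m$, the complete-data score is
\[
U_m=\frac{\alpha_{i,m}}{\phi_{i,m}}+\sum_{j,k}\beta_{jk,m}\frac{N_{jk}-q_{jk,m}T_j}{q_{jk,m}},
\]
and the observed score is $\EE[U_R\mid X]$. The quadratic forms of $J$ and $\Sigma^{-1}$ are therefore $J(u)=\sum_i\pi_iJ_i(u)$ and $J^c(u)=\sum_i\pi_iJ^c_i(u)$, where
\begin{align*}
J_i(u)&=\int\frac{\ell_i\big(Q\mapsto f_Q(x)\big)^2}{\sum_m\phi_{i,m}f_m(x)}\,\mu_i(dx),\\
J^c_i(u)&=\sum_m\Big[\frac{\alpha_{i,m}^2}{\phi_{i,m}}+\phi_{i,m}\sum_{j,k}\beta_{jk,m}^2\frac{\EE_{i,Q_m}T_j}{q_{jk,m}}\Big]
=J_i(u)+\EE\big[\mathrm{Var}(U_R\mid X)\mid X_0=i\big].
\end{align*}
Let $1\le\lambda_1\le\dots\le\lambda_{vM-w}=\Lambda\le\infty$ be the reciprocals of the eigenvalues of $\Sigma J$. We call them the \emph{inflation factors}. By the min--max principle, $\lambda_k\ge L$ if $J^c\ge LJ$ on a subspace of codimension less than $k$, and $\lambda_k\le L$ if $J^c\le LJ$ on a subspace of dimension at least $k$.

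\begin{lemma}\label{basic}
Put $\bar T=T$ if $r=0$ and $\bar T=1$ if $r\ge1$. The following hold for $i\in E$ and $Q\in\cQ$.
\begin{enumerate}
\item[(i)] $J^c_i(u)\asymp\sum_m\big(\alpha_{i,m}^2/\phi_{i,m}+\bar T\phi_{i,m}\|\beta_m\|^2\big)$.
\item[(ii)] If $r=0$, then $\PP_{i,Q}(\min_jT_j<c_0T)\le Ce^{-cT}$ for a constant $c_0\in(0,1)$.
\item[(iii)] If $r\ge1$, then $\EE_{i,Q}\exp\big(c\sum_{j,k}N_{jk}+c\sum_jT_j\big)\le C$.
\item[(iv)] Let the statistic $\psi$ be bounded or, if $T<\infty$, of at most exponential growth in the number of jumps. If $h(Q)=\EE_{i,Q}\psi$, then $\ell_i(h)^2\le J_i(u)\sum_m\phi_{i,m}\EE_{i,Q_m}\psi^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
From any state of $E$, the process spends at least half of the next unit of time in $j$ with probability at least $c$. Hence $\EE_{i,Q}T_j\ge c$. If $r=0$, then $2T_j$ stochastically dominates a binomial variable with parameters $\lfloor T\rfloor$ and $c$. This gives $\EE_{i,Q}T_j\asymp T$ and, by Hoeffding's inequality, (ii). If $r\ge1$, absorption occurs at rate at least $a$, and each jump is absorbing with probability at least $c$. This gives (iii) and $\EE_{i,Q}T_j\asymp1$. Part (i) follows. For (iv), differentiate under the integral and apply the Cauchy--Schwarz inequality.
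\end{proof}

\subsection{The number of transition patterns}

From now on $N$ denotes the array of counts $N_{jk}$ with both $j,k\in E$, and $q^N=\prod_{j,k\in E}q_{jk}^{N_{jk}}$. An array indexed by these transitions is a \emph{circulation} if inflow equals outflow at every state. Circulations form a space of dimension $g=(w-1)^2$. The nonnegative integer circulations are the lattice points of a full-dimensional polyhedral cone in this space, so that
\[
\gamma=\lim_{t\to\infty}\frac{g!}{t^g}\,\#\{\text{nonnegative integer circulations }N:|N|\le2t\}
\]
exists and lies in $(0,\infty)$. It depends only on $w$.

Let $\cN_{ij}$ be the set of nonnegative integer arrays whose outflow minus inflow is $e_i-e_j$, where $e_i$ is the $i$th unit vector. A path from $i$ whose last state in $E$ is $j$ has $N\in\cN_{ij}$. For $i\ne j$, adding one $i\to j$ transition injects $\cN_{ii}$ into $\cN_{ij}$, and adding one $j\to i$ transition injects $\cN_{ij}$ into $\cN_{ii}$. All these sets therefore have the same growth. Summing over $l$ gives, for every fixed $\kappa$,
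\begin{equation}\label{count}
\#\big\{(N,l)\in\cN_{ij}\times\mathbb Z_{\ge0}^\kappa:\ |N|/2+|l|\le t\big\}\sim\frac{\gamma\,t^{g+\kappa}}{(g+\kappa)!}.
\end{equation}
The same holds if all entries of $N$ must be positive, because the array of ones is a circulation.

Put $\kappa=w-1$ and $\tau=w^2$ if $r=0$. Put $\kappa=w$ and $\tau=w^2r$ if $r\ge1$. Then $d=g+\kappa$, and we define
\begin{equation}\label{sdef}
s=s(M)=\Big(\frac{d!\,vM}{\gamma\,\tau}\Big)^{1/d},\qquad\text{so that}\qquad\frac{\tau\gamma s^d}{d!}=vM .
\end{equation}

\section{Lower bounds for the inflation factors}

\subsection{Many regimes}

\begin{proposition}\label{low1}
There is an integer $n(t)\sim\tau\gamma t^d/d!$ $(t\to\infty)$, depending only on $t,w,r$, such that for all finite $t\ge T$, all $\theta\in\Theta_M$ and all $k$ with $n(t)<k\le vM-w$,
\[
\lambda_k(\theta)\ge e^{-Ct}(t/T)^{2t}.
\]
\end{proposition}

\begin{proof}
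Every path density has the form
\begin{equation}\label{form}
f_Q(x)=A(Q)\,q^N\exp\Big(-\sum_jz_jT_j\Big).
\end{equation}
If $x$ is not absorbed by time $T$, then $\sum_jT_j=T$, and we take $A=e^{-q_wT}$ and $z=(q_j-q_w)_{j<w}$. If $x$ is absorbed by a jump $j\to k$, we take $A=q_{jk}$ and $z=(q_1,\dots,q_w)$.

For every $i$, impose on $u$ the linear conditions $\ell_i(Aq^Nz^l)=0$ for $|N|/2+|l|\le t$, where $j\in E$, $N\in\cN_{ij}$, and $(A,z)$ is any of the choices above for a path whose last state in $E$ is $j$. Let $n(t)$ be the number of conditions. Its growth follows from (\ref{count}); when $r\ge1$, the unabsorbed paths contribute only $O(t^{d-1})$.

Consider a path with $|N|=n$, and let $L_n$ be the least nonnegative integer exceeding $t-n/2$. Under the conditions, $\ell_i$ annihilates the terms of degree less than $L_n$ in the Taylor series of the exponential in (\ref{form}). For complex $Q$ within distance one of $\cQ$, the rest of $f_Q(x)$ is at most
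\[
e^{CT}C^n(CT)^{L_n}/L_n!
\]
in modulus. By Cauchy's estimate, its gradient on $\cQ$ obeys a bound of the same form. Moreover $\sum_m\phi_{i,m}f_m(x)\ge c^ne^{-CT}$ and $\mu_i(|N|=n)\le(1+rT)(wT)^n/n!$. By the Cauchy--Schwarz inequality and Lemma \ref{basic}(i),
\[
\Big(\sum_m\big(|\alpha_{i,m}|+\phi_{i,m}\|\beta_m\|\big)\Big)^2\le CJ^c_i(u).
\]
Since $n+2L_n>2t$ and $t\ge T$, we obtain
\begin{align*}
J_i(u)&\le J_i^c(u)\,e^{CT}\sum_{n\ge0}\frac{(CT)^n}{n!}\Big(\frac{(CT)^{L_n}}{L_n!}\Big)^2\\
&\le J_i^c(u)\,e^{CT}\Big(\frac Tt\Big)^{2t}\sum_{n\ge0}\frac{(Ct)^n}{n!}\Big(\frac{(Ct)^{L_n}}{L_n!}\Big)^2 .
\end{align*}
The last sum is at most $e^{3Ct}$. The min--max principle completes the proof.
\end{proof}

\begin{remark}
The loss affects individual intensities. Suppose $J$ is invertible. Since $\Sigma$ is block diagonal with a diagonal block for the intensities, the ratio of the two variances of an intensity is a diagonal entry of $\Sigma^{-1/2}J^{-1}\Sigma^{-1/2}$. The projection on the first $n(t)$ eigenvectors of this matrix has at most $2n(t)$ diagonal entries above $1/2$. Hence all but $2n(t)$ of the $pM$ intensities have variance ratio at least $\frac12e^{-Ct}(t/T)^{2t}$. This bound on the number of exceptions does not depend on $M$.
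\end{remark}

\subsection{Long observation times}

\begin{proposition}\label{low2}
Let $\theta\in\Theta_M$.
\begin{enumerate}
\item[(i)] If $r=0$, then $\Lambda\ge c\exp\big(c\min(s,s^2/T)\big)$ and $1-\Lambda^{-1}\ge\frac12\exp(-CT/s^2)$.
\item[(ii)] If $r\ge1$ and $1\le T\le\infty$, then $\Lambda\ge ce^{cs}$ and $1-\Lambda^{-1}\ge c$.
\end{enumerate}
\end{proposition}

\begin{proof}
We perturb only the probabilities $\phi_m=\phi_{1,m}$, by $\alpha_m=\alpha_{1,m}$.

\textbf{Step 1.} Take $n+1$ regimes, and give the label $0$ to one with the largest $\phi_m$ among them. Suppose that each of their ratios $f_m/f_0$ is within $\eta$, in $L^2(\PP_{1,Q_0})$, of $\sum_{\nu=1}^nh_\nu(Q_m)g_\nu(x)$, where the functions $h_\nu$ and $g_\nu$ do not depend on $m$ and $h_1=1$. Choose $\alpha\ne0$, supported on these regimes, with $\sum_m\alpha_mh_\nu(Q_m)=0$ for all $\nu$. Then
\[
J_1(u)\le\frac{\eta^2}{\phi_0}\Big(\sum_m|\alpha_m|\Big)^2\le(n+1)\eta^2J^c_1(u),
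\qquad\text{so}\qquad\Lambda\ge\frac1{(n+1)\eta^2}.
\]

\textbf{Step 2.} Let $r=0$, so that $p=d$. For complex $Q$ define the intensities $q'_{jk}=|q_{jk}|^2/q_{jk,0}$. Direct calculation gives
\[
\frac{|f_Q|^2}{f_0}=f_{Q'}\exp\Big(\sum_{j,k}\frac{|q_{jk}-q_{jk,0}|^2}{q_{jk,0}}T_j\Big),
\]
and hence
\begin{equation}\label{chi}
\EE_{1,Q_0}|f_Q/f_0|^2\le\exp\big(T\|Q-Q_0\|^2/a\big).
\end{equation}
Let $k\ge1$ be an integer and $\|Q_m-Q_0\|\le\frac14(ak/T)^{1/2}$. By (\ref{chi}), the function $\xi\mapsto f_{Q_0+\xi(Q_m-Q_0)}/f_0$ has $L^2$ norm at most $e^{k/2}$ on the circle $|\xi|=4$. By Cauchy's estimate, its Taylor polynomial of degree less than $k$ has error at most $\eta=2e^{k/2}4^{-k}$ at $\xi=1$. This approximation is a polynomial in $Q_m$ with at most $k^d$ terms.

We can cut $\cQ$ into at most $C\max(1,T/k)^{d/2}$ cells of diameter at most $\frac14(ak/T)^{1/2}$. If $k\le c\min(s,s^2/T)$, some cell contains $k^d+1$ regimes, and Step 1 gives $\Lambda\ge(16/e)^k/(4k^d+4)\ge ce^k$. If no $k\ge1$ satisfies this condition, $\Lambda\ge1$ suffices. This proves the first claim of (i).

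\textbf{Step 3.} Let $r\ge1$. Let $y(Q)\in\RR^d$ consist of the exit rates $q_1,\dots,q_w$ and the orthogonal projection of $(\log q_{jk})_{j,k\in E}$ on the space of circulations. If $N\in\cN_{1j}$ and $j\ne1$, subtracting one $1\to j$ transition leaves a circulation, possibly with a negative entry. For paths from state 1 we therefore have
\[
f_Q(x)=B(Q)\,e^{y(Q)\cdot Z(x)},\qquad\|Z(x)\|\le1+|N|+\sum_jT_j .
\]
Here $B$ is one of the finitely many functions $q_{1j}$ and $q_{1j}q_{jk}$ $(j\in E,\ k\in\Delta)$, with the factor $q_{1j}$ replaced by $1$ if $j=1$.

Expand $\exp\{(y(Q_m)-y(Q_0))\cdot Z\}$ and use $|\sum_{l\ge k}\xi^l/l!|\le4^{-k}e^{4|\xi|}$. By Lemma \ref{basic}(iii), on cells of a small constant diameter Step 1 applies with $\eta=C4^{-k}$ and the at most $Ck^d$ functions $B\,y^l$, $|l|<k$. Some cell contains $cM$ regimes, so every $k\le cs$ is allowed. This proves the first claim of (ii).

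\textbf{Step 4.} Take two regimes, labelled 1 and 2, and put $\alpha_1=1$, $\alpha_2=-1$. Then $J^c_1=1/\phi_1+1/\phi_2$ and
\[
J^c_1-J_1\ge\int\Big[\frac{f_1}{\phi_1}+\frac{f_2}{\phi_2}-\frac{(f_1-f_2)^2}{\phi_1f_1+\phi_2f_2}\Big]d\mu_1
=J^c_1\int\frac{(\phi_1+\phi_2)f_1f_2}{\phi_1f_1+\phi_2f_2}\,d\mu_1 .
\]
Hence $1-\Lambda^{-1}\ge\int\min(f_1,f_2)\,d\mu_1$. If $r\ge1$, paths absorbed at their first jump before time 1 contribute at least $c$ to this integral. If $r=0$, choose the two regimes within distance $C/s$ of each other, and put $V=f_2/f_1$. Under $\PP_{1,Q_1}$, the Cauchy--Schwarz inequality gives $1=(\EE V)^2\le\EE\min(V,1)\,\EE(V+V^2)$. Now (\ref{chi}) yields $\EE\min(V,1)\ge\frac12\exp(-CT/s^2)$.
\end{proof}

\section{Mixtures that attain the lower bounds}

We first construct unbiased estimators of monomials like those in the proof of Proposition \ref{low1}. We then place the regimes so that these monomials detect every direction.

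Let $z=(q_j-q_w)_{j<w}$ if $r=0$, and $z=(q_1,\dots,q_w)$ if $r\ge1$. For $t\ge1$, let $\cP_i(t)$ be the family of polynomials
\[
q^Nz^l\quad(r=0),\qquad\text{or}\qquad q_{jk}\,q^Nz^l,\ k\in\Delta\quad(r\ge1),
\]
where $j\in E$, all entries of $N\in\cN_{ij}$ are positive, and $|N|/2+|l|\le t$. As polynomials in $Q$, they have integer coefficients and degree at most $2t+1$.

\subsection{Unbiased estimators}

\begin{lemma}\label{est}
There is a smooth function $G>0$, depending on $t$ and $T$, with $|\log G|+\|\nabla\log G\|\le Ct$ on $\cQ$ and with the following property. For every $i$ and $P\in\cP_i(t)$, some bounded statistic $\psi$ satisfies
\[
\EE_{i,Q}\psi=G(Q)P(Q),\qquad\EE_{i,Q}\psi^2\le e^{Ct}\max(1,t/T)^{2t}\qquad(Q\in\cQ).
\]
\end{lemma}

\begin{proof}
We use only the path up to time $T'=\min(T,t)$. Let $n_0=\lceil t\rceil+2$ and $\delta=T'/(4wn_0)$. Let $\chi_1$ be the density of $T'/(4w)$ plus a sum of $n_0$ independent variables uniform on $[0,\delta]$. It is supported in $[T'/(4w),T'/(2w)]$ and has $\lceil t\rceil$ continuous derivatives. Each derivative replaces one uniform factor of the convolution by a difference quotient, so $|\chi_1^{(k)}|\le2^k\delta^{-k-1}$ for $k\le t$. Put $\chi(\zeta)=\prod_{j\le\kappa}\chi_1(\zeta_j)$.

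Let $P$ have exponents $(N,l)$. By Euler's theorem on trails, some sequence of states starting at $i$ has transition counts $N$. If $r\ge1$, append the absorbing state that appears in $P$. Let $\cA$ be the event that the path on $[0,T']$ visits exactly this sequence, and let $n_j\ge1$ be the number of visits to $j\in E$. The image of $\mu_i$ on $\cA$ under $(T_1,\dots,T_\kappa)$ has, on the support of $\chi$, the density
\[
D(\zeta)=\prod_{j\in E}\frac{\zeta_j^{\,n_j-1}}{(n_j-1)!},
\]
where $\zeta_w=T'-\sum_{j<w}\zeta_j$ if $r=0$. On this support every $\zeta_j$ is at least $T'/(4w)$. Since $\sum_j(n_j-1)\le|N|\le2t$, it follows that $D\ge(T'/(8wt))^{|N|}$ there.

Define $\psi=\mathbf 1_\cA\,(\partial^l\chi/D)(T_1,\dots,T_\kappa)$. Integration by parts gives
\[
\int\partial^l\chi(\zeta)\,e^{-z\cdot\zeta}d\zeta=z^l\int\chi(\zeta)\,e^{-z\cdot\zeta}d\zeta .
\]
By (\ref{form}), $\EE_{i,Q}\psi=GP$, where $G$ is the last integral, multiplied by $e^{-q_wT'}$ if $r=0$. The bounds on $G$ follow from $T'\le t$. Finally $f_Q\le C^{|N|+1}$ on $\cA$, and so
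\[
\EE_{i,Q}\psi^2\le C^{|N|+1}(T')^\kappa\,(Ct/T')^{2|l|+2\kappa+|N|}\le e^{Ct}(t/T')^{2t}.\qedhere
\]
\end{proof}

\subsection{Placement of the regimes}

Describe one regime by $\vartheta=(\omega,Q)\in\RR^w\times\RR^p$, where $\omega$ is a vector of unnormalized weights. Let $B(\vartheta)$ be the Jacobian matrix of
\[
F(\vartheta)=\big(\omega_iP(Q)\big)_{i\in E,\ P\in\cP_i(t)}.
\]
It has $v$ columns. The next lemma says that such blocks can be independent until they have almost as many columns as rows. It is an asymptotic statement of the kind proved exactly for ordinary polynomials by Alexander and Hirschowitz (1995). The use of leading exponents is in the spirit of Draisma (2008), and specialization to coordinate vectors is a standard device for Segre varieties; see Abo, \textit{et al}.\ (2009).

\begin{lemma}\label{rank}
Fix $\varepsilon>0$ and let $t=(1+\varepsilon)s(n)$. For all large $n$ there are $\vartheta_1,\dots,\vartheta_n\in\RR^v$ such that $[B(\vartheta_1),\dots,B(\vartheta_n)]$ has rank $vn$.
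\end{lemma}

\begin{proof}
\textbf{Step 1 (interpolation).} Let $\mathcal V$ be a space of polynomials of degree at most $2t$ in $d$ variables $x_1,\dots,x_d$. To each of $n$ points attach no functional, or the value at the point, or the value and the $d$ partial derivatives. We claim that, if there are at most $\dim\mathcal V-(2t+1)^{d-1}$ functionals in all, they are linearly independent on $\mathcal V$ for generic points. Here \emph{generic} means outside the zero set of a nonzero polynomial.

Independence is the nonvanishing of a minor, so it suffices to find one configuration. Choose the points successively. While functionals remain to be placed, the subspace annihilated by the earlier ones has dimension greater than $(2t+1)^{d-1}$. Its elements have that many distinct leading exponents in lexicographic order. A hyperplane contains at most $(2t+1)^{d-1}$ integer points of $[0,2t]^d$. The subspace therefore contains $P_0,\dots,P_d$ with affinely independent leading exponents $k_0,\dots,k_d$. In
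\[
\det\big[P_\nu,\ x_1\partial_1P_\nu,\ \dots,\ x_d\partial_dP_\nu\big]_{0\le\nu\le d},
\]
the coefficient of $x^{k_0+\dots+k_d}$ is a nonzero multiple of $\det[1,k_\nu]_{0\le\nu\le d}\ne0$. At any point where this polynomial is nonzero, the value and the partial derivatives are independent on the subspace. This proves the claim.

\textbf{Step 2 (coordinates).} Let $Y=(y_{jk})$ be a $w\times w$ matrix with zero diagonal and $y_{1k}=1$ for $k\ne1$. Denote its $g$ free entries by $y$. For a vector $\xi\in\RR^w$ without zero entries, set
\begin{equation}\label{doob}
q_{jk}=y_{jk}\,\xi_k/\xi_j\quad(j,k\in E),\qquad\text{so that}\qquad q^N=y^N\xi_j/\xi_i\quad(N\in\cN_{ij}).
\end{equation}
For fixed $i,j$ the monomials $y^N$ are distinct, because the balance equation at $k$ determines $N_{1k}$ from the entries outside the first row.

\textbf{Step 3 ($r=0$).} We first show that $\cP_i(t)$ is linearly independent. Given $(y,z)$, let $\xi$ be a real eigenvector of $Y-\mathrm{diag}(z_1,\dots,z_{w-1},0)$ without zero entries. The array (\ref{doob}) has $q_j=(Y\xi)_j/\xi_j$, and hence $q_j-q_w=z_j$. A linear relation in $\cP_i(t)$ thus gives
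\[
\sum_{j\in E}\xi_jR_j(y,z)=0,
\]
where $R_j$ is the polynomial that carries the coefficients of the relation on the monomials $y^Nz^l$, $N\in\cN_{ij}$.

There is a nonempty open set of $(y,z)$ on which such eigenvectors form a basis. Indeed, a generic matrix with distinct real eigenvalues has no zero entries and no zero eigenvector entries. Conjugating it by a diagonal matrix and subtracting a multiple of the identity brings it to the required form, and these properties are stable under perturbation. Every $R_j$ vanishes on this set, so the relation is trivial.

Now take $\omega_m=e_{i(m)}$, with each state used at most $\lceil n/w\rceil$ times. Each column of the matrix is then supported on the rows of a single $i$. The columns belonging to $i$ are the values at all $Q_m$ and the partial derivatives at those with $i(m)=i$. There are at most $n+d\lceil n/w\rceil\le wn+d$ of them. By (\ref{count}) and (\ref{sdef}), the span of $\cP_i(t)$ has dimension $(1+o(1))(1+\varepsilon)^dwn$, while $(2t+1)^{d-1}=o(n)$. Step 1 gives full column rank for generic $Q_1,\dots,Q_n$, simultaneously for all $i$.

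\textbf{Step 4 ($r\ge1$).} For independent variables $A\in\RR^w$, $V\in\RR^{w\times r}$ and $(y,z)\in\RR^d$, let $\Psi(A,V,y,z)$ be the vector with entries $A_iV_{jk}y^Nz^l$, indexed in the same way as $F$. At a generic point the equation
\[
(\mathrm{diag}(z)-Y)\,\xi=V\mathbf 1
\]
has a unique solution, and this solution has no zero entry, as one sees by taking all $z_j$ large. Define $q_{jk}$ by (\ref{doob}) for $k\in E$, put $q_{jk}=V_{jk}/\xi_j$ for $k\in\Delta$, and put $\omega_i=A_i\xi_i$. Then $q_j=z_j$ and $F(\omega,Q)=\Psi(A,V,y,z)$. By the chain rule, the range of $B(\omega,Q)$ contains the range of the Jacobian of $\Psi$. It suffices to find $n$ points at which the Jacobians of $\Psi$ have joint rank at least $vn$, since this persists at nearby generic points.

Call $(i,j,k)$ the \emph{type} of an entry; there are $\tau$ types. Assign a type to each point, using each type at most $\lceil n/\tau\rceil$ times. At a point of type $(i,j,k)$ take $A=e_i$, and let $V$ have a single entry 1, in position $(j,k)$. The Jacobian then has the following columns, each supported on one type:
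\begin{itemize}
\item the values of the monomials $y^Nz^l$ on each type $(i',j,k)$ or $(i,j',k')$;
\item their $d$ partial derivatives on the type $(i,j,k)$.
\end{itemize}
These are $(w+wr-1)+d=v$ distinct columns. Each type receives at most $v\lceil n/\tau\rceil$ columns in all. By (\ref{count}) and (\ref{sdef}), each type has $(1+o(1))(1+\varepsilon)^dvn/\tau$ distinct monomials in $(y,z)$. Step 1, applied to every type, completes the proof.
\end{proof}

The points in Lemma \ref{rank} need not be positive, and the lemma gives no lower bound on singular values. Both difficulties are removed by using the integrality of the coefficients and discarding a few regimes. Let $\Omega=[1,2]^w\times\cQ$.

\begin{lemma}\label{cond}
Fix $\varepsilon\in(0,1)$, let $t=(1+\varepsilon)s(n)$, and let $\vartheta_1,\dots,\vartheta_n$ be independent and uniform on $\Omega$. For all large $n$, with probability at least $1-2^{-n}$, there is a set $\cM$ of at least $(1-\varepsilon)n$ indices such that
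\begin{equation}\label{sv}
\Big\|\sum_{m\in\cM}B(\vartheta_m)x_m\Big\|\ge e^{-C_1t/\varepsilon}\max_{m\in\cM}\|x_m\|_\infty\qquad\text{for all }x_m\in\RR^v .
\end{equation}
The constant $C_1$ does not depend on $\varepsilon$ or $n$.
\end{lemma}

\begin{proof}
By Lemma \ref{rank}, some minor $H$ of order $vn$ is a nonzero polynomial in the $vn$ coordinates of $\vartheta_1,\dots,\vartheta_n$. It has integer coefficients and degree at most $L=v(2t+2)$ in each variable. Let $x$ be uniform on $[1,2]$ or on $[a,b]$. Then $\EE|x-\xi|^{-1/2}\le C$ for every complex $\xi$. Factorization and H\"older's inequality give $\EE|P(x)|^{-1/(2L)}\le C$ for every monic polynomial $P$ of degree at most $L$.

Apply this to $H$ one variable at a time, passing each time to the leading coefficient. The last coefficient is a nonzero integer, so $\EE|H|^{-1/(2L)}\le C^{vn}$. By Markov's inequality, $|H|\ge e^{-Ctn}$ with probability at least $1-2^{-n}$.

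All columns have norm at most $e^{Ct}$; divide them by this number. On the event just described, the Cauchy--Binet formula shows that they span a parallelepiped of volume at least $e^{-C_1tn}$. Deleting a column divides the volume by its distance from the span of the others. It therefore never decreases the volume, and the volume never exceeds one.

As long as some column is at distance less than $e^{-C_1t/\varepsilon}$ from the span of the other remaining columns, delete it and then the rest of its block. Each such step multiplies the volume by more than $e^{C_1t/\varepsilon}$, so there are at most $\varepsilon n$ steps. The remaining blocks satisfy (\ref{sv}).
\end{proof}

Points $\vartheta_1,\dots,\vartheta_M\in\Omega$ define a g-mixture with intensity matrices $Q_m$ and regime probabilities
\begin{equation}\label{weights}
\phi_{i,m}=\omega_{i,m}/Z_i,\qquad Z_i=\sum_m\omega_{i,m}\in[M,2M].
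\end{equation}

\begin{proposition}\label{up1}
Let $\theta$ be given by (\ref{weights}), and suppose (\ref{sv}) holds for some $t\ge1$, $\varepsilon\in(0,1)$ and $\cM\subset\{1,\dots,M\}$. Then every direction $u$ supported on $\cM$ satisfies
\[
J^c(u)\le\bar TM^4e^{Ct/\varepsilon}\max(1,t/T)^{2t}\,J(u).
\]
\end{proposition}

\begin{proof}
With $G$ from Lemma \ref{est}, put
\[
\tilde\beta_m=G(Q_m)\beta_m,\qquad\tilde\alpha_{i,m}=G(Q_m)\big[\alpha_{i,m}+\phi_{i,m}\beta_m\cdot\nabla\log G(Q_m)\big],
\]
and $x_m=\big((Z_i\tilde\alpha_{i,m})_{i\in E},\tilde\beta_m\big)$. By the product rule, the $(i,P)$ entry of $\sum_mB(\vartheta_m)x_m$ equals $Z_i\ell_i(GP)$. Lemmas \ref{basic}(iv) and \ref{est} give
\[
\ell_i(GP)^2\le e^{Ct}\max(1,t/T)^{2t}J(u).
\]
There are at most $Ct^d$ entries. By (\ref{sv}), the square of every coordinate of $\tilde\alpha$ and $\tilde\beta$ is therefore at most $M^2e^{Ct/\varepsilon}\max(1,t/T)^{2t}J(u)$. By the bounds on $G$, the same holds for $\beta$ and then for $\alpha$, with a larger $C$. The result follows from Lemma \ref{basic}(i) and $\phi_{i,m}\ge1/(2M)$.
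\end{proof}

\subsection{Long observation times without absorbing states}

When $r=0$ and $T$ is large compared with $s$, we use a grid. Let $\delta=(b-a)/\lceil M^{1/d}\rceil\asymp1/s$, let $Q_1,\dots,Q_M$ be distinct points of $\cQ\cap(a+\delta\mathbb Z)^d$, and let $\phi_{i,m}=1/M$.

\begin{proposition}\label{up2}
Let $r=0$. There are constants $C_2,C_3$ such that this mixture satisfies
\begin{enumerate}
\item[(i)] $\Lambda\le1+C\exp(-cT/s^2)$ if $T\ge C_2s^2$;
\item[(ii)] $\Lambda\le C\exp(Cs^2/T)$ if $C_3s\le T\le C_2s^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $i$ and $u$. Put $A_m=M\alpha_{i,m}$, $W_m=A_m^2+T\|\beta_m\|^2$ and $W=M^{-1}\sum_mW_m$, so that $W\asymp J_i^c(u)$. We use the usual construction of the process from independent Poisson processes $\Pi_{jk}$ of rates $q_{jk}$ on $[0,T]$, in which the clock of $\Pi_{jk}$ runs only while the path is in $j$. Thus $N_{jk}=\Pi_{jk}(T_j)$. Doob's inequality gives
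\begin{equation}\label{four}
\EE\sup_{0\le\zeta\le T}|\Pi_{jk}(\zeta)-q_{jk}\zeta|^4\le CT^2 .
\end{equation}

(i) With the posterior probabilities $p_m=f_m/\sum_{m'}f_{m'}$ we have $\mathrm{Var}(U_R\mid X)\le2\sum_{m\ne m'}p_mp_{m'}U_m^2$. Since $f_m+f_{m'}\ge2\sqrt{f_mf_{m'}}$,
\[
J^c_i-J_i\le\frac1M\sum_{m\ne m'}\int\sqrt{f_mf_{m'}}\,U_m^2\,d\mu_i .
\]
Let $\rho=\|Q_m-Q_{m'}\|\le C$, and let $Q'\in\cQ$ be the entrywise geometric mean of $Q_m$ and $Q_{m'}$. Then
\[
\sqrt{f_mf_{m'}}=f_{Q'}\exp\Big(-\frac12\sum_{j,k}\big(\sqrt{q_{jk,m}}-\sqrt{q_{jk,m'}}\big)^2T_j\Big)\le f_{Q'}\exp\big(-c\rho^2\min_jT_j\big).
\]
By (\ref{four}), $(\EE_{i,Q'}U_m^4)^{1/2}\le CW_m(1+T\rho^2)$. By the Cauchy--Schwarz inequality and Lemma \ref{basic}(ii), the integral is at most $CW_m(1+T\rho^2)e^{-cT\rho^2}$. Summing over the grid gives, when $T\delta^2\ge1$,
\[
J^c_i-J_i\le CW\sum_{0\ne\nu\in\mathbb Z^d}\big(1+T\delta^2\|\nu\|^2\big)e^{-cT\delta^2\|\nu\|^2}\le Ce^{-cT\delta^2}J^c_i .
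\]
Choose $C_2$ so that $T\delta^2\ge1$ and $Ce^{-cT\delta^2}\le1/2$. This proves (i).

(ii) Let $\Gamma(x)=\prod_{\nu=1}^d\{\sin(\pi x_\nu)/(\pi x_\nu)\}^2$ and
\[
h(Q)=\sum_m\big[A_m+T\beta_m\cdot(Q-Q_m)\big]\,\Gamma\big((Q-Q_m)/\delta\big).
\]
Then $h(Q_m)=A_m$ and $\nabla h(Q_m)=T\beta_m$, so $\ell_i(h)=W$. The functions $\Gamma$ and $x_\nu\Gamma$ have bounded Fourier transforms supported in $[-2\pi,2\pi]^d$. Hence $h(Q)=\int\hat h(\xi)e^{\mathrm i\xi\cdot Q}d\xi$, where $\hat h$ is bounded and supported in $[-2\pi/\delta,2\pi/\delta]^d$. By Plancherel's theorem, the orthogonality of the grid exponentials, and $T\delta^2\le C$,
\[
\delta^{-d}\|h\|_{L^2}^2\le C\sum_m\big(A_m^2+\delta^2T^2\|\beta_m\|^2\big)\le CMW .
\]
The support of $\hat h$ consists of $2^d$ periods of the grid exponentials. Parseval's identity therefore gives, for every multi-index $l$,
\begin{equation}\label{bern}
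\sum_m|\partial^lh(Q_m)|^2\le C\delta^{-d}\|\partial^lh\|_{L^2}^2\le C(2\pi/\delta)^{2|l|}MW .
\end{equation}

Let $L=c_0T$, with $c_0$ from Lemma \ref{basic}(ii), and define the real random variable
\[
\psi=\int\hat h(\xi)\prod_{j,k}\big(1+\mathrm i\xi_{jk}/L\big)^{\Pi_{jk}(L)}d\xi .
\]
A Poisson variable $Y$ of mean $Lq$ satisfies
\[
\EE\big[(1+\mathrm i\xi/L)^Y(1-\mathrm i\xi'/L)^Y\big]=\exp\big(\mathrm iq(\xi-\xi')+q\xi\xi'/L\big).
\]
Setting $\xi'=0$ gives $\EE_Q\psi=h(Q)$. Expanding $\exp(q\xi\xi'/L)$ gives the classical identity $\EE_Q\psi^2=\sum_lQ^l|\partial^lh(Q)|^2/(l!\,L^{|l|})$. Thus, by (\ref{bern}),
\begin{equation}\label{second}
\frac1M\sum_m\EE_{Q_m}\psi^2\le CW\exp\Big(\frac{4\pi^2db}{L\delta^2}\Big)\le CWe^{Cs^2/T}.
\end{equation}

On the event $\cA=\{\min_jT_j\ge L\}$, the counts $\Pi_{jk}(L)$ can be read from the observed path. Hence $\psi\mathbf 1_\cA$ is a statistic. Its mean is $h-h_1$, where $h_1(Q)=\EE_{i,Q}[\psi\mathbf 1_{\cA^c}]$. Differentiating the law of the Poisson processes gives
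\[
\ell_i(h_1)=\frac1M\sum_m\EE_{i,Q_m}\Big[\psi\mathbf 1_{\cA^c}\Big(A_m+\sum_{j,k}\beta_{jk,m}\frac{\Pi_{jk}(T)-q_{jk,m}T}{q_{jk,m}}\Big)\Big].
\]
Apply H\"older's inequality with exponents $2,4,4$ to each term, and then the Cauchy--Schwarz inequality to the sum. By (\ref{second}), Lemma \ref{basic}(ii) and (\ref{four}), $|\ell_i(h_1)|\le CW\exp(Cs^2/T-cT)$. Since $T\ge C_3s\ge C_3s(2)$, this is at most $W/2$ if $C_3$ is large. Lemma \ref{basic}(iv), applied to $\psi\mathbf 1_\cA$, now gives $W^2/4\le CWe^{Cs^2/T}J_i(u)$, which proves (ii).
\end{proof}

\section{The least information loss}

The theorems of this section concern the model of Section 1, with $w\ge2$, $r$, $0<a<b$ and the positive initial distribution held fixed. The number $s=s(M)$ is given by (\ref{sdef}).

\begin{theorem}\label{thm1}
Let $M\to\infty$, and let $T\ge1$ be fixed and finite or, more generally, satisfy $T=o(s)$.
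\begin{enumerate}
\item[(i)] $\log\Lambda^*(M,T)\sim2s\log(s/T)$.
\item[(ii)] Fix $\sigma\in(0,1)$ and let $k=\lceil\sigma(vM-w)\rceil$. Uniformly in $\theta\in\Theta_M$,
\[
\log\lambda_k(\theta)\ge\big(\sigma^{1/d}-o(1)\big)\,2s\log(s/T).
\]
If $\theta$ is formed by (\ref{weights}) from independent uniform points of $\Omega$, then
\[
\frac{\log\lambda_k(\theta)}{2s\log(s/T)}\longrightarrow\sigma^{1/d}\quad\text{in probability.}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For the lower bounds allow $\sigma\in(0,1]$, and take $t=(1-\varepsilon)\sigma^{1/d}s$. For large $M$ we have $t\ge T$ and, by (\ref{sdef}), $n(t)<k$. Proposition \ref{low1} gives $\log\lambda_k\ge2t\log(t/T)-Ct$. The term $Ct$ is negligible because $s/T\to\infty$. Let $\varepsilon\to0$.

For the upper bound in (i), apply Lemma \ref{cond} with $n=\lceil M/(1-\varepsilon)\rceil$. It provides $M$ points of $\Omega$ that satisfy (\ref{sv}), with $t\sim(1+\varepsilon)(1-\varepsilon)^{-1/d}s$. For the mixture formed from these points, Proposition \ref{up1} gives
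\begin{equation}\label{upper}
\log\Lambda\le2t\log(t/T)+Ct/\varepsilon+\log(\bar TM^4).
\end{equation}
For fixed $\varepsilon$ the last two terms are $O(s)$. Let $M\to\infty$ and then $\varepsilon\to0$.

For the upper bound in (ii), take $\varepsilon<(1-\sigma)/2$ and apply Lemma \ref{cond} to the first $n=\lceil\sigma M/(1-2\varepsilon)\rceil$ regimes. With probability tending to one it provides a set $\cM$. The directions supported on $\cM$ form a space of dimension at least $v(1-\varepsilon)n-w$, which is at least $k$ for large $M$. By Proposition \ref{up1} and the min--max principle, $\log\lambda_k$ obeys the bound (\ref{upper}) with $t\sim(1+\varepsilon)\{\sigma/(1-2\varepsilon)\}^{1/d}s$. Again let $M\to\infty$ and then $\varepsilon\to0$.
\end{proof}

Part (ii) implies that, for these random regimes, the empirical distribution of the numbers $\log\lambda_k/(2s\log(s/T))$ converges in probability to the law with distribution function $x^d$ on $[0,1]$. For fixed $T$, part (i) reads
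\[
\log\Lambda^*(M,T)\sim\frac2d\Big(\frac{d!\,v}{\gamma\,\tau}\Big)^{1/d}M^{1/d}\log M .
\]

\begin{theorem}\label{thm2}
Suppose there are no absorbing states, and put $H=s\log(1+s/T)$. For all $M\ge2$ and $1\le T<\infty$,
\[
c\exp\big(cH-CT/s^2\big)\le\Lambda^*(M,T)-1\le C\exp\big(CH-cT/s^2\big).
\]
Consequently, along any sequence of pairs $(M,T)$, $\Lambda^*\to1$ if and only if $M=o(T^{d/2})$, and $\Lambda^*$ is bounded if and only if $M=O(T^{d/2})$.
\end{theorem}

\begin{theorem}\label{thm3}
Suppose there is at least one absorbing state, and put $H'=s\log(2+s/T)$. For all $M\ge2$ and $1\le T\le\infty$,
\[
c\exp(cH')\le\Lambda^*(M,T)-1\le C\exp(CH').
\]
In particular, $\log\Lambda^*(M,\infty)\asymp M^{1/(w^2-w+1)}$.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{thm2} and \ref{thm3}]
We start with two bounds that hold for every $r$. If $s\ge C_4T$, with $C_4$ large, Proposition \ref{low1} with $t=s/2$ gives
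\begin{equation}\label{A}
\Lambda^*\ge\exp(cH').
\end{equation}
Next apply Lemma \ref{cond} with $\varepsilon=1/2$ and $n=\max(2M,n_1)$, where $n_1$ is a large constant, and keep $M$ of the points it provides. Then $t\le Cs$, and Proposition \ref{up1} gives, for all $M$ and $T$,
\begin{equation}\label{B}
\Lambda^*\le\bar T\exp(CH').
\end{equation}

Let $r\ge1$. The upper bound is (\ref{B}). We have $\Lambda\ge ce^{cH'}$ by (\ref{A}) if $s\ge C_4T$, and by Proposition \ref{low2}(ii) otherwise. Since $\Lambda-1=\Lambda(1-\Lambda^{-1})\ge c\Lambda$, Theorem \ref{thm3} follows.

Let $r=0$. If $s\le C_4T$, then $H\le C\min(s,s^2/T)$. Thus $\Lambda\ge ce^{cH}$ in all cases, by Proposition \ref{low2}(i) or (\ref{A}). Multiplying by the bound on $1-\Lambda^{-1}$ in Proposition \ref{low2}(i) gives the lower bound.

If $T\ge C_2s^2$, the upper bound is Proposition \ref{up2}(i). Otherwise $T/s^2$ is bounded, and it suffices to show $\Lambda^*\le Ce^{CH}$. For $T\ge C_3s$ this is Proposition \ref{up2}(ii), because $s^2/T\le CH$. For $T<C_3s$ it is (\ref{B}), because $\log T+H'\le CH$. The final assertions follow from $\min(s,s^2/T)\log2\le H\le s^2/T$ and $s\asymp M^{1/d}$.
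\end{proof}

\section{Application to the simulation and ventICU models}

If $w=2$, a circulation has $N_{12}=N_{21}$, so $\gamma=1$. With $r=0$ this gives $d=2$ and $s=\sqrt{2M}$, which is the example in the Introduction.

The simulation study of Frydman and Surya (2022) has $w=3$ and $r=0$. A nonnegative integer circulation on three states is uniquely a sum of $k_1,k_2,k_3$ copies of the three two-cycles and $k_4$ copies of the triangle in one of its two orientations. The condition $|N|\le2t$ reads $k_1+k_2+k_3+\frac32k_4\le t$. Hence $\gamma=2\cdot\frac23=\frac43$, $d=6$ and, for fixed $T$,
\[
\log\Lambda^*(M,T)\sim\tfrac13(540M)^{1/6}\log M .
\]
By Theorem \ref{thm2}, the number of regimes that this state space can carry with bounded inflation is of order $T^3$.

Their ventICU model has $w=2$ and $r=2$, so that $d=3$ and $v=\tau=8$. On this state space, with all six intensities in $[a,b]$,
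\[
\log\Lambda^*(M,T)\sim\tfrac23(6M)^{1/3}\log M\quad(T\text{ fixed}),\qquad\log\Lambda^*(M,\infty)\asymp M^{1/3}.
\]
Both models have six intensities per regime, yet their exponents are $1/6$ and $1/3$. In the ventICU model only $q_{12}q_{21}$, $q_1$ and $q_2$ enter the path density to unbounded powers. These statements concern large $M$ and do not give numerical bounds for the two-regime fits.

\section{Concluding remarks}

For intensities in a fixed positive interval, we have found the factor by which the bound (\ref{FS}) must understate the asymptotic variance in the worst direction. Its logarithm is determined with the exact constant when $T=o(M^{1/d})$. For all other observation times the bounds match up to constants in the exponent.

The same factor governs computation. By Dempster, \textit{et al}.\ (1977), the derivative of the infinite-sample EM map at the true parameter is $I-\Sigma J$, and its spectral radius is $1-1/\Lambda(\theta)$. The best local rate of EM over all g-mixtures in $\Theta_M$ is therefore $1-1/\Lambda^*(M,T)$.

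We have not determined the constants in Theorems \ref{thm2} and \ref{thm3}, nor the largest inflation factor of a random mixture from which no regimes are discarded. State diagrams with forbidden transitions have other cones of circulations, and it would be of interest to find their exponents.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep2pt}
\item Abo, H., Ottaviani, G. \& Peterson, C. (2009) Induction for secant varieties of Segre varieties. \textit{Transactions of the American Mathematical Society} \textbf{361}, 767--792.
\item Albert, A. (1962) Estimating the infinitesimal generator of a continuous time, finite state Markov process. \textit{Annals of Mathematical Statistics} \textbf{33}, 727--753.
\item Alexander, J. \& Hirschowitz, A. (1995) Polynomial interpolation in several variables. \textit{Journal of Algebraic Geometry} \textbf{4}, 201--222.
\item Anderson, J., Belkin, M., Goyal, N., Rademacher, L. \& Voss, J. (2014) The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures. \textit{Proceedings of the 27th Conference on Learning Theory}. arXiv:1311.2891.
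\item Dempster, A.P., Laird, N.M. \& Rubin, D.B. (1977) Maximum likelihood from incomplete data via the EM algorithm. \textit{Journal of the Royal Statistical Society Series B} \textbf{39}, 1--38.
\item Draisma, J. (2008) A tropical approach to secant dimensions. \textit{Journal of Pure and Applied Algebra} \textbf{212}, 349--363.
\item Frydman, H. \& Surya, B. (2022) Statistical inference for a mixture of Markov jump processes. arXiv:2103.02755, version dated 10 April 2022.
\item Heinrich, P. \& Kahn, J. (2018) Strong identifiability and optimal minimax rates for finite mixture estimation. \textit{The Annals of Statistics} \textbf{46}, 2844--2870.
\item Hill, B.M. (1963) Information for estimating the proportions in mixtures of exponential and normal distributions. \textit{Journal of the American Statistical Association} \textbf{58}, 918--932.
\item Louis, T.A. (1982) Finding the observed information matrix when using the EM algorithm. \textit{Journal of the Royal Statistical Society Series B} \textbf{44}, 226--233.
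\item Ma, J. \& Xu, L. (2005) Asymptotic convergence properties of the EM algorithm with respect to the overlap in the mixture. \textit{Neurocomputing} \textbf{68}, 105--129.
\item Moitra, A. \& Valiant, G. (2010) Settling the polynomial learnability of mixtures of Gaussians. \textit{Proceedings of the 51st IEEE Symposium on Foundations of Computer Science}, 93--102.
\item Raim, A.M., Neerchal, N.K. \& Morel, J.G. (2017) An approximation to the information matrix of exponential family finite mixtures. \textit{Annals of the Institute of Statistical Mathematics} \textbf{69}, 333--364.
\item Regev, O. \& Vijayaraghavan, A. (2017) On learning mixtures of well-separated Gaussians. \textit{Proceedings of the 58th IEEE Symposium on Foundations of Computer Science}, 85--96.
\item Schaback, R. (1995) Error estimates and condition numbers for radial basis function interpolation. \textit{Advances in Computational Mathematics} \textbf{3}, 251--264.
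\item Surya, B.A. (2021) Some results on maximum likelihood from incomplete data: finite sample properties and improved M-estimator for resampling. arXiv:2108.01243.
\end{list}

\end{document}
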